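# A Block-Size Dichotomy for State Tracking in Deep Linear Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent networks keep their scans cheap by splitting the state into small blocks. Real $3\times3$ blocks already solve an $\mathrm{NC}^1$-complete problem, so the usual circuit arguments cannot tell whether larger blocks are ever needed. We determine, for every finite automaton and block size $b$, the depth required to track inputs of length $T$. If every non-abelian simple divisor of the automaton is a quotient of a finite group of $b\times b$ matrices, constant depth and width suffice. Otherwise, with $H\ge\log T$ blocks per layer, the optimal depth is $\Theta(\log T/\log H)$, which diagonal layers already attain. The lower bound is unconditional. It allows arbitrary maps between layers, and it assumes only that the network stays in range and tolerates small errors at polylogarithmic precision. For diagonal and gated orthogonal layers we also obtain the exact exponent: the optimal width at depth $k$ is $T^{1/k}$, up to polylogarithmic factors.

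## 1 Introduction

A linear recurrent layer is cheap when its transition matrix is structured, and block-diagonal structure is a common choice. Diagonal state-space models use blocks of size one. Several recent architectures use small dense blocks [4, 5, 21]. Multi-head models such as DeltaProduct [19] are also block-diagonal, with the key dimension as block size. Performance on permutation tasks improves as the blocks grow [4], but so does the cost of multiplying them.

Theory explains only part of this trade-off. Diagonal models of constant depth and logarithmic precision lie in $\mathrm{TC}^0$, so they cannot track the alternating group $A_5$ unless $\mathrm{TC}^0=\mathrm{NC}^1$ [16]. One $3\times3$ rotation block tracks $A_5$, and by Barrington's theorem every finite automaton reduces to this task [1]. The circuit argument therefore stops at block size three. Algebraic results do separate larger block sizes [17], but they concern a fixed network on inputs of all lengths. At any finite length, enough small blocks can track any automaton. This leaves a question open: *at context length $T$, how much depth and width does it take to replace a large block by small ones?*

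We answer it with a dichotomy. Each automaton $\mathcal A$ has a threshold $\beta(\mathcal A)$, determined by the simple groups it involves. Blocks of size $b\ge\beta(\mathcal A)$ track it with constant depth and width. For $b<\beta(\mathcal A)$, a network with $k$ layers, $H$ blocks per layer and precision $p$ can only reach lengths
$$T\le\bigl(C\,H\,p^2(p+\log H)\bigr)^{bk}.$$
For diagonal and gated orthogonal blocks the exponent improves from $bk$ to $k$, which is optimal. As an example, composing permutations of $n\ge9$ objects at constant depth and subpolynomial width is possible exactly when $b\ge n-1$.

The proof exploits a contrast between two kinds of commutators. For matrices near the identity, each commutator squares the distance to the identity. In a non-abelian simple group, nested commutators can stay nontrivial forever. A volume argument turns this contrast into two inputs that a layer confuses, even when its transitions change at every position.

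## 2 Mathematical Preliminaries

Throughout, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. We write $\mathcal U_b$ for $O(b)$ or $U(b)$, according to $\mathbb F$. Logarithms have base two.

### 2.1 Block-diagonal networks

**Definition 2.1 (Block network).** A network of depth $k$, width $H$ and block size $b$ has states $h_t^{\ell,j}\in\mathbb F^b$, for $\ell\le k$ and $j\le H$, with fixed initial values. On input $x_1x_2\dots$ they evolve by
$$h_t^{\ell,j}=A_t^{\ell,j}h_{t-1}^{\ell,j}+u_t^{\ell,j}+\xi_t^{\ell,j}.$$
The matrix $A_t^{\ell,j}$ and the vector $u_t^{\ell,j}$ are arbitrary functions of $(t,x_t,h_{t-1}^{<\ell},h_t^{<\ell})$. The term $\xi_t^{\ell,j}$ is a numerical error. The output is an arbitrary function of $(t,x_t,h_t)$. The network is *conformal* if every $A_t^{\ell,j}$ is a scalar multiple of a matrix in $\mathcal U_b$.

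The arbitrary functions absorb MLPs, normalization, skip connections and positional encodings. A head with a $b\times d$ matrix state counts as $d$ blocks. A block-triangular layer with $s$ diagonal blocks counts as $s$ layers. Diagonal networks, real or complex, are conformal with $b=1$.

### 2.2 Tracking and precision

Let $\mathcal A$ be a deterministic finite automaton whose states are all reachable.

**Definition 2.2 (Tracking).** A network *tracks $\mathcal A$ to length $T$ at precision $p\ge1$* if two conditions hold for every input of length $T$ and all errors with $\|\xi_t^{\ell,j}\|\le2^{-p}$:

1. every $h_t^{\ell,j}$ has norm at most $2^p$;
2. the output at each time $t\le T$ is the state of $\mathcal A$.

This is a bounded-noise model in the tradition of [3, 15]. It covers ordinary stable networks evaluated in exact real arithmetic.

**Proposition 2.3.** Let $\kappa\ge2$, and measure distances between states by the maximum over blocks. Suppose that:

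- initial states, vectors $u$, and products of consecutive transition matrices of a block have norm at most $\kappa$, whatever their arguments;
- $A$ and $u$ are $\kappa$-Lipschitz in the lower-layer states;
- the output maximizes $\kappa$-Lipschitz scores, and on error-free runs of length $T$ the correct state wins by at least $1/\kappa$.

Then the network tracks $\mathcal A$ to length $T$ at precision $O(k\log(\kappa T))$.

See App. B.1 for the proof.

### 2.3 The linear degree of an automaton

The *transition monoid* of $\mathcal A$ consists of the maps on states induced by words. A group *divides* $\mathcal A$ if it is a quotient of a group contained in this monoid. Tracking a finite group means tracking the running product of its elements.

**Definition 2.4 (Linear degree).** For a finite non-abelian simple group $S$, let $\beta(S)$ be the least $b$ such that $S$ is a quotient of a finite subgroup of $\mathrm{GL}_b(\mathbb F)$. Let $\beta(\mathcal A)$ be the largest $\beta(S)$ among such groups dividing $\mathcal A$, or $1$ if there are none.

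**Table 1.** Linear degrees of some groups (App. A).

| Group | Over $\mathbb R$ | Over $\mathbb C$ |
|---|---|---|
| Solvable | 1 | 1 |
| $A_5$ | 3 | 2 |
| $A_6$ | 5 | 3 |
| $A_n$, $n\ge9$ | $n-1$ | $n-1$ |

## 3 Theory

Sec. 3.1 shows how to restrict the inputs so that one layer retains nothing about them. Sec. 3.2 repeats this through the network and gives matching constructions.

### 3.1 Limits of a single layer

Fix a non-abelian simple group $S$ with $\beta(S)>b$. Constants in this subsection depend only on $S$ and $b$.

A *group word* is a word in symbols $y_s^{\pm1}$, $s\in S$. It *survives* if substituting $y_s=s$ gives a nontrivial element of $S$. We identify an affine map $y\mapsto Py+u$ of $\mathbb F^r$ with the matrix $\begin{pmatrix}P&u\\0&1\end{pmatrix}$, and write $\mathrm{Aff}_r$ for the group of invertible ones.

**Lemma 3.1.** For every $M\ge2$ there are an integer $R=O(\log^2M)$ and a surviving group word $\omega$ of length at most $R$ with the following property. Let $r\le b$, and let $c=(c_s)_{s\in S}$ be a tuple in $\mathrm{Aff}_r$ on which all group words of length at most $R$ have norm at most $M$. Then $\|\omega(c)-I\|\le1/M$.

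See App. B.2 for the proof. One word works for all such tuples, so its length does not depend on the number of blocks.

We cannot feed $\omega$ to a network. It uses inverses and repetitions of the transitions, whereas a layer may use different, non-invertible transitions at every position. The next definition describes such a layer, with errors rescaled to size one.

**Definition 3.2 (Affine system).** An *affine system* has $N$ positions, $H$ blocks of dimension $r$, an initial state $y_0\in(\mathbb F^r)^H$, and an affine map $F_{i,j}(g)$ for each position $i$, block $j$ and letter $g\in S$. A *run* on $g_1g_2\dots$ is a sequence of states with
$$\|y_{i,j}-F_{i,j}(g_i)y_{i-1,j}\|\le1\quad\text{for all }i,j.$$
A state is *reachable* at time $i$ if it equals $y_i$ in some run. The system is *$B$-bounded* if any two states reachable at the same time are within distance $B$ in every block. It is *conformal* if all its linear parts are.

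**Lemma 3.3 (Collision).** Consider a $B$-bounded system with $B\ge2$ and $1\le r\le b$. Take an interval of $L\ge CH\log^2B\,\log(BH)$ positions that omits position 1. Write $\Phi_j(v)$ for the error-free map of block $j$ on a word $v$ filling the interval.

Then there are words $v,v'\in S^L$ with different products such that each block $j$ satisfies one of the following, where $y$ ranges over the states reachable at the start of the interval.

1. For all $y$, $\|\Phi_j(v)y_j-\Phi_j(v')y_j\|\le\frac12$.
2. A fixed affine hyperplane is within distance $\frac12$ of $\Phi_j(v)y_j$ and $\Phi_j(v')y_j$ for all $y$. In a conformal system, a fixed point has this property.

See App. B.3 for the proof.

*Proof sketch.* We grow a set of words backwards from the end of the interval and measure the volume occupied by their transition products. Blocks that become nearly singular are set aside, and they satisfy (2). The remaining products lie in a bounded region, so at some position the volume almost stops growing. The set is then almost invariant under the ratios of the transitions at that one position. Almost invariance passes to inverses and short products, and hence to $\omega$. This gives (1).

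A system $\mathcal Y'$ with $\lfloor N/\Lambda\rfloor$ positions is a *$\Lambda$-coarsening* of $\mathcal Y$ if the following data exist:

- words $v_i(g)\in S^\Lambda$ with product $g$;
- maps $\iota_i$ from states of $\mathcal Y'$ to states of $\mathcal Y$, where $\iota_0$ matches the initial states.

We require that, whenever a run of $\mathcal Y'$ moves from $y$ to $y'$ on letter $g$ at position $i$, the system $\mathcal Y$ can move from $\iota_{i-1}(y)$ to $\iota_i(y')$ by reading $v_i(g)$ on its $i$-th interval of length $\Lambda$. Runs of $\mathcal Y'$ thus lift to runs of $\mathcal Y$. Coarsenings compose, and their lengths multiply.

**Proposition 3.4.** With $B,r,L$ as in Lemma 3.3 and $\Lambda=|S|(L+1)$, the system has a $2B$-bounded $\Lambda$-coarsening with $H$ blocks of dimension $r-1$. A conformal system has one of dimension $0$.

See App. B.4 for the proof.

### 3.2 Limits of deep networks

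**Lower bound.** After $b$ coarsenings, a layer returns to a predetermined state at the end of every interval, while the product over that interval remains arbitrary. The next layer is then an affine system, and the argument repeats.

**Theorem 3.5.** Let $b<\beta(\mathcal A)$. There is a constant $C=C(\mathcal A,b)$ such that every network of depth $k$, width $H$ and block size $b$ that tracks $\mathcal A$ to length $T$ at precision $p$ satisfies
$$T\le\bigl(C\,H\,p^2(p+\log H)\bigr)^{bk}.$$
For conformal networks the exponent $bk$ can be replaced by $k$.

See App. B.5 for the proof.

**Upper bounds.** The matching constructions are recurrent versions of standard ones [13, 14].

**Proposition 3.6.** There is a constant $C_0=C_0(\mathcal A,b)$ such that conformal networks of block size $b$ track $\mathcal A$ to length $T$, at any precision $p\ge\log T+C_0$, in both of the following cases:

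1. $b\ge\beta(\mathcal A)$, with width one and depth independent of $T$;
2. $b$ is arbitrary, with any depth $k$ and width $H$ such that $H^k>T$.

See App. B.6 for the proof. Comparing the two bounds gives the dichotomy.

**Corollary 3.7.** Fix $\mathcal A$ and $b$, and let $\log T+C_0\le p\le(\log T)^{O(1)}$. If $b\ge\beta(\mathcal A)$, constant depth and width suffice. If $b<\beta(\mathcal A)$, then:

- for $\log T\le H\le T$, the least depth at width $H$ is $\Theta(\log T/\log H)$;
- for fixed $k$, the least width at depth $k$ lies between $T^{1/(bk)}/(\log T)^{O(1)}$ and $T^{1/k}+1$;
- for conformal networks, this least width is $T^{1/k}$ up to a factor $(\log T)^{O(1)}$.

Below the threshold, non-commuting blocks therefore save at most a constant factor in depth over diagonal ones.

**Corollary 3.8.** Let $n\ge9$, with $p$ as above. Networks of constant depth and width $T^{o(1)}$ can track $S_n$ if and only if their block size is at least $n-1$.

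Necessity follows from $\beta(A_n)=n-1$. Sufficiency follows because $S_n$ embeds in $O(n-1)$. Thus every block size $b\ge7$ is strictly weaker than $b+1$. There is also a smaller example: one real $3\times3$ block tracks $A_5$, but a constant-depth stack of such blocks needs polynomial width for $A_6$.

**Remark 3.9 (The exponent for general blocks).** The factor $b$ arises because a general block can lose its dimensions one at a time. We do not know whether any network can exploit this to use width polynomially smaller than $T^{1/k}$.

## 4 Discussion

Solving one $\mathrm{NC}^1$-complete task does not make an architecture a general state tracker. Barrington's reduction rereads its input many times, and a narrow recurrent network cannot do so. The quantity that governs such a network is the dimension in which the simple groups of the task can act. When blocks are smaller than that dimension, the simple strategy of buffering partial products is optimal in depth up to a constant.

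### 4.1 Future directions

Our hard inputs depend on the network. It would be useful to show that accuracy on uniformly random inputs also falls to chance at the same scale. Explicit constants in Lemma 3.1 would let the block size and the automaton grow with $T$.

### 4.2 Related Work

**State tracking.** Merrill et al. [16] give conditional limits for diagonal models. Grazzi et al. [9] study the role of eigenvalues, and Shakerinava et al. [18] characterize the groups that diagonal stacks track at finite precision. Jia [11] studies which finite groups arise from compact Lie transitions.

The closest work is Orbit [17]. It characterizes the finite groups decided by a continuous stack with prescribed block sizes, using chains of subgroups whose stages are quotients of finite orthogonal groups. The relevance of these quotients is therefore already known. Our contribution is a quantitative bound at finite length, tight in depth, which holds when depth, width and precision grow with $T$ and the maps are discontinuous or position-dependent. We know of no earlier bound of this kind for blocks that contain a non-solvable group.

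**Techniques.** The contraction of commutators near the identity is classical [22]. Thom [20] constructed words that are nearly trivial on an entire unitary group. Lemma 3.1 is a variant that must also survive in $S$, and it uses commutators in $S$ as Barrington does [1]. Extracting an almost invariant set from slow growth is a standard argument in amenability [7]. Removing layers by restricting inputs follows the pattern of circuit lower bounds [8].

## 5 Conclusion

Every finite automaton has a critical block size. At or above it, a linear recurrent network of constant size tracks the automaton at logarithmic precision. Below it, depth of order $\log T/\log H$ is necessary and sufficient, regardless of how powerful the maps between layers are.

## 6 Limitations

The results concern worst-case inputs and expressivity, and they do not address training. The constants come from a compactness argument and may be very large. Definition 2.2 excludes networks whose correctness relies on one particular rounding rule. The model also excludes softmax attention and feedback from higher layers to lower ones, such as chain of thought.

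## References

[1] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.

[2] A. Borel and J.-P. Serre. Théorèmes de finitude en cohomologie galoisienne. *Comment. Math. Helv.*, 1964.

[3] M. Casey. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Computation*, 1996.

[4] I. Dubinin, A. Orvieto and F. Effenberger. Improved state mixing in higher-order and block diagonal linear recurrent networks. arXiv:2602.12021.

[5] T.-H. Fan, T.-C. Chi and A. Rudnicky. Advancing regular language reasoning in linear recurrent neural networks. *NAACL*, 2024.

[6] W. Feit and J. Tits. Projective representations of minimum degree of group extensions. *Canad. J. Math.*, 1978.

[7] E. Følner. On groups with full Banach mean value. *Math. Scand.*, 1955.

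[8] M. Furst, J. Saxe and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, 1984.

[9] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*, 2025.

[10] K. H. Hofmann and S. A. Morris. *The Structure of Compact Groups*. De Gruyter.

[11] Z. Jia. Non-commutative Lie-algebraic state-space models: finite-division variety laws, semidirect cascades, and gradient saddle escape. arXiv:2610.00329.

[12] P. Kleidman and M. Liebeck. *The Subgroup Structure of the Finite Classical Groups*. Cambridge University Press, 1990.

[13] K. Krohn and J. Rhodes. Algebraic theory of machines I. *Trans. Amer. Math. Soc.*, 1965.

[14] B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

[15] W. Maass and P. Orponen. On the effect of analog noise in discrete-time analog computations. *Neural Computation*, 1998.

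[16] W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. *ICML*, 2024.

[17] Orbit: State tracking with orthogonal and triangular state-space models. arXiv:2612.47027.

[18] M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. *ICLR*, 2026.

[19] J. Siems et al. DeltaProduct: Improving state-tracking in linear RNNs via Householder products. *NeurIPS*, 2025.

[20] A. Thom. Convergent sequences in discrete groups. *Canad. Math. Bull.*, 2013.

[21] B. Walker et al. Structured linear CDEs: Maximally expressive and parallel-in-time sequence models. *NeurIPS*, 2025.

[22] H. Zassenhaus. Beweis eines Satzes über diskrete Gruppen. *Abh. Math. Sem. Univ. Hamburg*, 1938.

## A Group theory used in the proofs

**Finite supplements** [2, 10]. Every compact Lie group has a finite subgroup that meets every connected component. Consequently, a finite continuous quotient of a closed subgroup of $\mathcal U_b$ is a quotient of a finite subgroup of $\mathcal U_b$.

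**Krohn–Rhodes theorem** [13]. The state of a finite automaton can be computed from the state of a finite cascade. Each component is either a two-state automaton with set, reset and hold operations, or a simple group that divides the automaton and acts on itself. A component's operation depends on the current letter and the previous states of earlier components.

**Table 1.** The only non-abelian simple composition factor of a finite subgroup of $SO(3)$ is $A_5$. The same holds for $O(4)$ and $U(2)$, through the maps $SO(4)\to SO(3)^2$ and $U(2)\to SO(3)$ with central kernels. The groups $O(2)$ and $U(1)$ are solvable. These facts give the lower bounds for $A_5$ and $A_6$. The upper bounds come from the icosahedral group, its double cover, the Valentiner group, and the standard representation of $A_6$.

For larger groups we use the Feit–Tits theorem [6]. If $m$ is least such that a finite subgroup of $\mathrm{PGL}_m(\mathbb C)$ has the non-abelian simple quotient $S$, then either $S$ embeds in $\mathrm{PGL}_m(\mathbb C)$, or $m=2^a$ and $S$ embeds in $\mathrm{Sp}_{2a}(2)$. For $n\ge9$, faithful projective representations of $A_n$ have degree at least $n-1$ in characteristic zero and at least $n-2$ in characteristic two [12, §5.3]. Hence
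$$\beta(A_n)\ge\min\{n-1,\,2^{(n-2)/2}\}=n-1.$$
The standard representation gives equality.

## B Proofs

### B.1 Proof of Proposition 2.3

Unrolling the recurrence bounds every state by $\kappa^2+T\kappa(\kappa+1)\le3T\kappa^2$. Compare a perturbed run $\tilde h$ with the error-free run $h$ on the same input:
$$\tilde h_t-h_t=\tilde A_t(\tilde h_{t-1}-h_{t-1})+(\tilde A_t-A_t)h_{t-1}+(\tilde u_t-u_t)+\xi_t.$$
Let $\Delta_\ell$ be the largest deviation in layers up to $\ell$, with $\Delta_0=0$. Unrolling again gives $\Delta_\ell\le4T^2\kappa^4(\Delta_{\ell-1}+2^{-p})$. Therefore $\Delta_k\le(8T^2\kappa^4)^k2^{-p}$.

For a suitable $p=O(k\log(\kappa T))$, all states have norm at most $2^p$ and every score moves by less than $1/(2\kappa)$. ∎

### B.2 Proof of Lemma 3.1

Write $[X,Y]=XYX^{-1}Y^{-1}$. We use two facts.

First, if $\omega$ and $\omega'$ survive, then $[\omega,y_t\omega'y_t^{-1}]$ survives for some $t\in S$. This holds because the conjugates of a nontrivial element generate $S$, and $S$ has trivial center.

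Second, $[X,Y]-I=(XY-YX)X^{-1}Y^{-1}$. In any operator norm this gives
$$|[X,Y]-I|\le2\,|X-I|\,|Y-I|\,|X^{-1}|\,|Y^{-1}|.\tag{1}$$

**Step 1: unitary tuples.** Call a subset of $\mathcal U_b^S$ *good* if, for every $\delta>0$, some surviving word is within $\delta$ of $I$ on the whole subset.

A subset is good as soon as this holds for $\delta=1/4$. Indeed, by (1), passing from $\omega$ to $[\omega,y_t\omega y_t^{-1}]$ replaces $\delta$ by $2\delta^2$.

A union of two good subsets is good. If $\omega$ and $\omega'$ achieve $\delta$ on the respective subsets, then $[\omega,y_t\omega'y_t^{-1}]$ achieves $4\delta$ on their union.

Now fix $c\in\mathcal U_b^S$. Let $\Gamma$ be the closure of the subgroup of $\mathcal U_b\times S$ generated by the pairs $(c_s,s)$. Since $\Gamma$ projects onto $S$, the subgroup $\{s:(I,s)\in\Gamma\}$ is normal in $S$. If it were trivial, $\Gamma$ would be isomorphic to a closed subgroup of $\mathcal U_b$ with continuous quotient $S$. By App. A, this contradicts $\beta(S)>b$.

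Thus $(I,s)\in\Gamma$ for some $s\ne1$. Some surviving word is then at distance less than $1/4$ from $I$ at $c$, and hence on a neighborhood of $c$. By compactness, $\mathcal U_b^S$ is good.

Fix a surviving word $\omega_0$ that is within $1/(128b)$ of $I$ on $\mathcal U_b^S$. The same bound holds on $\mathcal U_r^S$ for $r\le b$.

**Step 2: near-isometries.** We claim there is $\lambda\in(1,2]$ such that, for every norm $|\cdot|$ on $\mathbb F^r$ with $r\le b$,
$$|P_s^{\pm1}|\le\lambda\text{ for all }s\quad\Longrightarrow\quad|\omega_0(P)-I|\le\tfrac1{64}.\tag{2}$$

Otherwise, take counterexamples with $\lambda\to1$ and a fixed $r$. By Auerbach's lemma, we may choose bases in which $\|v\|_\infty\le|v|\le\|v\|_1$. Along a subsequence the norms and tuples converge. The limit tuple $P$ consists of isometries of the limit norm, and $|\omega_0(P)-I|\ge1/64$.

Average the Euclidean inner product over the compact group of these isometries. The tuple is unitary for the resulting norm $\|\cdot\|_*$, and $r^{-1/2}|v|\le\|v\|_*\le r^{1/2}|v|$. Step 1 now gives $|\omega_0(P)-I|\le r/(128b)\le1/128$, a contradiction.

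**Step 3: bounded affine tuples.** Write $c_s=(P_s,u_s)$ and put $n=\lceil\log M/\log\lambda\rceil$. We will take $R$ at least as large as $n$ and the length of $\omega_0$. Define
$$|v|=\max_z\lambda^{-\operatorname{len}(z)}\|z(P)v\|,$$
where $z$ ranges over group words of length less than $n$, including the empty word.

Then $\|v\|\le|v|\le M\|v\|$. Allowing words of length $n$ would not change the maximum, because $\lambda^{-n}M\le1$. It follows that $|P_s^{\pm1}|\le\lambda$, so (2) applies.

Extend this norm to $\mathbb F^{r+1}$ by $|(v,a)|=|v|+64M^2|a|$. It lies between $1$ and $65M^2$ times the Euclidean norm. The translation parts of $c_s^{\pm1}$ and $\omega_0(c)$ have $|\cdot|$-norm at most $M^2$. Hence
$$|c_s^{\pm1}|\le2,\qquad|\omega_0(c)-I|\le\tfrac1{64}.$$

Set $\omega_{i+1}=[\omega_i,y_t\omega_iy_t^{-1}]$, choosing $t$ each time so that the word survives. These choices do not depend on $c$. Let $\delta_i=|\omega_i(c)-I|$. If $\delta_i\le1/64$, the conjugate is within $4\delta_i$ of $I$, and both inverses in (1) have norm at most $2$. Thus $\delta_{i+1}\le32\delta_i^2$, and
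$$32\delta_i\le2^{-2^i}.$$

Take the least $i$ with $2^i\ge\log(65M^3)$. Then $\|\omega_i(c)-I\|\le65M^2\delta_i\le1/M$. The length of $\omega_i$ is $O(4^i)=O(\log^2M)$. Take $\omega=\omega_i$, and let $R$ be the larger of its length and $n$. ∎

### B.3 Proof of Lemma 3.3

**Normalization.** Translate coordinates at each time so that the error-free run on identity letters is zero. Every reachable state then has norm at most $B$ in each block.

For a word $w$ placed at the end of the interval, let $\Phi_j(w)=(P,u)$ be its map on block $j$. Starting it from zero shows that $\|u\|\le B$. Adding a unit error just before $w$ shows that $\|P\|\le B$. Such an error is available because the interval omits position 1.

Put $M=34B^2$ and $\varepsilon=1/(8M^2)$, and define
$$\mathcal K=\Bigl\{(P,u):\|P\|,\|u\|\le B,\ \sigma_{\min}(P)\ge\tfrac1{8B}\Bigr\},\qquad\mathcal N=\{X\in\mathrm{Aff}_r:\|X-I\|<\varepsilon\}.$$
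Elements of $\mathcal{NK}$ and their inverses have norm at most $M$.

Let $\mu$ be the right Haar measure on $\mathrm{Aff}_r$ with $\mu(\mathcal N)=1$. It is proportional to $|\det P|^{-fr}\,dP\,du$, where $f=\dim_{\mathbb R}\mathbb F$. Consequently there is $V=B^{O(1)}$ such that:

- $\mu(\mathcal{NK})\le V$;
- the set $\{(P,u):\|P\|,\|u\|\le B\}$ splits into at most $V$ *cells* of diameter at most $\varepsilon$.

Take $\omega$ and $R$ from Lemma 3.1 with parameter $8M^2$. Put $\gamma=1/R$ and $\eta=\gamma/(8|S|H)$.

**The procedure.** We maintain a nonempty set $W$ of words of equal length, placed at the end of the interval, and a set $J$ of active blocks. They satisfy two invariants.

- If $j\in J$, then $\Phi_j(w)\in\mathcal K$ for all $w\in W$.
- If $j\notin J$, there are a length $n_j$ and a cell containing $\Phi_j$ of the length-$n_j$ suffix of every $w\in W$. This cell contains a map with $\sigma_{\min}(P)<1/(8B)$.

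Let $\pi(w)$ be the product of $w$ in $S$. Define
$$\Omega(W,J)=\bigcup_{w\in W}\Bigl(\prod_{j\in J}\mathcal N\Phi_j(w)\Bigr)\times\{\pi(w)^{-1}\}\ \subset\ \mathrm{Aff}_r^J\times S.$$
Let $\operatorname{vol}(W,J)$ be its measure under the product of $\mu$ and counting measure. This quantity is subadditive in $W$ and is at most $|S|V^H$.

Initially $W$ contains only the empty word and all blocks are active, so the volume is $1$. Each step prepends one letter. Let $F_j(g)$ denote the maps at the new position, so that $\Phi_j(gw)=\Phi_j(w)F_j(g)$. For $g\in S$ and $D\subseteq J$, put
$$W_{g,D}=\bigl\{w\in W:\{j\in J:\Phi_j(gw)\notin\mathcal K\}=D\bigr\}.$$
A map $\Phi_j(gw)$ can fail to lie in $\mathcal K$ only through its least singular value.

*Case A: some $g$ and some nonempty $D$ satisfy $\operatorname{vol}(W_{g,D},J)\ge\eta^{|D|}\operatorname{vol}(W,J)$.*

Partition $W_{g,D}$ according to the cells of $\Phi_j(gw)$ for $j\in D$. Some part $W^\circ$ has at least a $V^{-|D|}$ fraction of its volume. Moreover,
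$$\Omega(W^\circ,J)\subseteq\Omega(W^\circ,J\setminus D)\times(\mathcal{NK})^D,$$
so discarding the coordinates in $D$ loses at most another factor $V^{|D|}$.

Replace $(W,J)$ by $(gW^\circ,J\setminus D)$. The maps $F_j(g)$ of the remaining active blocks are invertible, since $\Phi_j(gw)\in\mathcal K$. Prepending $g$ is therefore a right translation and preserves volume. Both invariants hold, and the new volume is at least $(\eta/V^2)^{|D|}$ times the old one.

*Case B: no such pair exists.*

Let $W^*=\bigcap_gW_{g,\emptyset}$. The words outside $W^*$ have relative volume at most
$$|S|\bigl((1+\eta)^H-1\bigr)\le2|S|H\eta=\gamma/4.$$
In particular $W^*$ is nonempty, so all $F_j(g)$ with $j\in J$ are invertible.

Put $\Omega=\Omega(W^*,J)$ and $a_g=\bigl((F_j(g))_{j\in J},g^{-1}\bigr)$. The set $W'=\{gw:g\in S,\ w\in W^*\}$ satisfies both invariants, and $\Omega(W',J)=\bigcup_g\Omega a_g$. If
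$$\operatorname{vol}\Bigl(\bigcup_g\Omega a_g\Bigr)<(1+\gamma)\operatorname{vol}(\Omega),\tag{3}$$
stop. Otherwise replace $W$ by $W'$. This multiplies the volume by at least $(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$.

**Termination.** Case A occurs at most $H$ times and loses a total factor of at most $(V^2/\eta)^H$. If Case B continues $m$ times, then
$$(1+\gamma/2)^m\le|S|(V^3/\eta)^H.$$
The procedure therefore stops within $O(RH\log(V/\eta))=O(H\log^2B\,\log(BH))$ steps. For a sufficiently large $C$, this happens inside the interval.

**The collision.** Put $c_s=a_{s^{-1}}a_1^{-1}$, whose $S$-component is $s$. By (3) and right invariance,
$$\operatorname{vol}(\Omega c_s\setminus\Omega)<\gamma\operatorname{vol}(\Omega).$$
The same bound holds for $c_s^{-1}$, because $\Omega$ and $\Omega c_s$ have equal finite volume.

For any group elements $z$ and $c$,
$$\Omega zc\setminus\Omega\subseteq(\Omega z\setminus\Omega)c\ \cup\ (\Omega c\setminus\Omega).$$
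It follows that $\Omega z$ meets $\Omega$ whenever $z$ is a product of at most $R=1/\gamma$ elements $c_s^{\pm1}$. Each component $z_j$ of such a product lies in $(\mathcal{NK})^{-1}\mathcal{NK}$, so its norm is at most $M^2$.

Lemma 3.1 thus applies in every active block. The element $z=\omega(c)$ has a nontrivial $S$-component and satisfies $\|z_j-I\|\le\varepsilon$ for all $j\in J$. Since $\Omega z$ meets $\Omega$, there are $w,w'\in W^*$ and $X_j,X_j'\in\mathcal N$ with
$$\pi(w)\ne\pi(w'),\qquad X_j\Phi_j(w)z_j=X_j'\Phi_j(w')\quad(j\in J).$$
Hence $\|\Phi_j(w)-\Phi_j(w')\|\le3\varepsilon M$. Prepend identity letters to $w$ and $w'$ to obtain words $v$ and $v'$ of length $L$.

For $j\in J$, the state after this common padding is reachable. The two final states therefore differ by at most $3\varepsilon M(B+1)\le\frac12$. This is alternative (1).

For $j\notin J$, take $(P_0,u_0)$ in the associated cell and a singular matrix $P_1$ with $\|P_0-P_1\|<1/(8B)$. On either word, the state just before the last $n_j$ letters is reachable. The final state is therefore within
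$$\varepsilon(B+1)+\tfrac18\le\tfrac12$$
of $u_0+\operatorname{im}P_1$, which lies in a hyperplane. In a conformal system, choose $(P_0,u_0)$ to be one of the actual suffix maps. All its singular values are equal, so we may take $P_1=0$. This is alternative (2). ∎

### B.4 Proof of Proposition 3.4

Divide the positions into *units*, each consisting of one spacer position followed by $L$ positions. In every unit, apply Lemma 3.3 to the last $L$ positions to obtain words $v,v'$. Each group of $|S|$ consecutive units will form one new position. Discard any remainder.

**Choosing the spacers.** Work from left to right within a group. Let $X\subseteq S$ be the set of products obtainable so far, starting with $X=\{1\}$. Let $a\ne a'$ be the products of the next pair $v,v'$. Fixing the spacer letter to $s$ replaces $X$ by $Xsa\cup Xsa'$.

If no choice of $s$ increases the size, then $X$ is invariant under right multiplication by every conjugate of $aa'^{-1}$. Since $S$ is simple, this forces $X=S$. We can therefore fix the spacers so that every $g\in S$ arises from some choice between $v$ and $v'$ in each unit. This defines the words $v_i(g)$.

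**Choosing the subspaces.** For each block $j$, we define an affine hyperplane $E_{m,j}$ at the end of unit $m$. Let $E_{0,j}$ contain the initial state. Suppose unit $m$ has spacer $s$ and words $v,v'$.

- If block $j$ satisfies alternative (1), let $E_{m,j}$ contain the image of $E_{m-1,j}$ under the error-free map of $sv$.
- Otherwise, let $E_{m,j}$ be the hyperplane from alternative (2).

In the conformal case, the same rules allow every $E_{m,j}$ to be a point.

For either choice of word, follow the error-free map of the unit by orthogonal projection onto $E_{m,j}$. This defines an affine map $E_{m-1,j}\to E_{m,j}$. If the starting state is reachable and lies in $\prod_jE_{m-1,j}$, the projection moves each block by at most $\frac12$. It can thus be realized as an error at the last position of the unit, with room for a further error of size $\frac12$. By induction, all states produced in this way are reachable.

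**The new system.** Compose these maps over each group of units according to $v_i(g)$. Parametrize the subspaces at the group boundaries by affine maps $\iota_i$ that halve distances. A unit error in the new coordinates is an error of size $\frac12$ in the old ones, so every new run lifts to an old run. The new system is therefore a $\Lambda$-coarsening, and it is $2B$-bounded. ∎

### B.5 Proof of Theorem 3.5

**Encoding a simple group.** Let $Q$ be the state set of $\mathcal A$, with words acting on the right. Choose a non-abelian simple divisor $S$ with $\beta(S)>b$. Among the groups in the transition monoid that have a surjection $\varphi$ onto $S$, take one of least order and call it $K$. By minimality, $K=[K,K]$.

Let $z$ be a nonempty word representing the identity $e$ of $K$, and put $n=|K|\operatorname{len}(z)$. If words $\alpha,\alpha'$ represent two elements of $K$, then $\alpha\alpha'\alpha^{n-1}\alpha'^{\,n-1}$ represents their commutator. Its length is divisible by $\operatorname{len}(z)$. After padding with copies of $z$, all elements of $K$ therefore have representatives of one common length $\ell_0$. For each $g\in S$, fix such a representative of a preimage of $g$.

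The group $K$ acts faithfully on $Qe$. Choose a state $q\in Qe$ that it does not fix. By minimality, the stabilizer of $q$ does not map onto $S$.

Consider inputs that start with a fixed word of length less than $|Q|$ leading to $q$, and continue with
$$N=\left\lfloor\frac{T-|Q|-\operatorname{len}(z)}{\ell_0}\right\rfloor$$
encoded letters of $S$. Set all errors to zero on the initial word.

Choose $L$ as in Lemma 3.3 for $B=2^{2p+1+b}$, so that
$$\Lambda=|S|(L+1)=O\bigl(Hp^2(p+\log H)\bigr).$$
Put $d=b$ in general and $d=1$ for conformal networks. Suppose, for a contradiction, that $N\ge\Lambda^{dk}$.

**Removing layers.** We show by induction on $\ell\le k$ that there are $\lfloor N/\Lambda^{d\ell}\rfloor$ consecutive periods after the initial word with the following data. Each period and each $g\in S$ is assigned an input word representing an element of $\varphi^{-1}(g)$, together with admissible errors for layers $1,\dots,\ell$. With these errors, the states of those layers at the period boundaries do not depend on the chosen letters.

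For $\ell=0$, this is the encoding above. Suppose it holds for some $\ell<k$. Within a period, the trajectories of the first $\ell$ layers depend only on that period's letter. The same is then true of all transitions in layer $\ell+1$.

Allow errors in layer $\ell+1$ only at the ends of periods, and multiply its states by $2^p$. The result is an affine system over $S$, which is conformal if the network is. Its runs extend to admissible runs of the network, so it is $2^{2p+1}$-bounded.

Apply Proposition 3.4 a total of $d$ times. This gives a $\Lambda^d$-coarsening of dimension zero. For each new position and letter, choose one lift of its unique transition. That lift supplies a word and errors taking layer $\ell+1$ from a fixed state to a fixed state. The lower layers keep the errors already assigned to the constituent periods. This completes the induction.

**The contradiction.** At $\ell=k$, at least one period remains. Its words represent elements $k_g\in K$ with $\varphi(k_g)=g$, and all of them leave the entire network in the same state.

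The automaton states $qk_g$ are not all equal. Otherwise, the elements $k_gk_1^{-1}$ would stabilize $q$ and map onto $S$. Choose two words that lead to different automaton states, and append $z$ to both with zero errors. The automaton states remain different, but the network gives the same final output. Both inputs have length at most $T$, which contradicts tracking.

Thus $N<\Lambda^{dk}$. Absorbing $\ell_0$, $|Q|$ and $\operatorname{len}(z)$ into the constant proves the theorem. ∎

### B.6 Proof of Proposition 3.6

Both constructions use transitions that are zero or lie in $\mathcal U_b$. Their error-free states have norm $O(T)$ and lie in sets whose points are separated by a constant. Every map first rounds the states that it reads to the nearest such point.

By induction over layers, the correct transitions are selected and each block deviates by at most $T2^{-p}$. Precision $\log T+C_0$ therefore suffices. It remains to describe the error-free networks.

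**Case 1.** Use one layer for each component of a Krohn–Rhodes cascade.

- A two-state component stores $0$ or $1$, and either holds or overwrites it.
- A cyclic group uses an integer counter, read modulo the order of the group.
- A non-abelian simple group $S$ is a quotient of a finite group $\Gamma\le\mathrm{GL}_b(\mathbb F)$, which we conjugate into $\mathcal U_b$. Choose a unit vector $v$ with trivial stabilizer, and fix a lift in $\Gamma$ of each element of $S$. Store $\gamma^{-1}v$, where $\gamma$ is the product of the lifts read so far. Each update multiplies the state by the inverse of a lift.

**Case 2.** Encode elements of the transition monoid by integers. At time $aH^{i-1}$, layer $i$ overwrites its block numbered $a\bmod H$ with the product over the interval $\bigl((a-1)H^{i-1},aH^{i-1}\bigr]$. All other blocks hold their values.

The first layer obtains this product from the current letter. Each later layer obtains it from the $H$ blocks of the layer below.

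For $t<H^k$, the base-$H$ expansion of $t$ partitions the first $t$ positions into fewer than $H$ aligned intervals at each of the $k$ scales. These are the most recently completed intervals at their scales, so their products are still stored. The output multiplies them in order and applies the result to the initial state. ∎
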